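\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Ham}{Ham}

\begin{document}

\title{A Sharp Factor of Three for the Service Rate Region of Hamming Codes with Arbitrary Generator Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The service rate region of a coded storage system depends on the generator matrix, and little is known about it for non-systematic Hamming codes. Choudhary and Bhaintwal bounded it in the binary case using vertex covers of the recovery hypergraph. We determine how much this method can lose. For every generator matrix of every $q$-ary Hamming code, any demand that satisfies the vertex cover bounds can be served with load less than three times the server capacity. The bounds given by codewords of weight three suffice, and the request splitting is explicit and independent of the demand. The constant three is best possible. As the length grows, it is approached by almost all generator matrices, and by an explicit family for which it persists after the total capacity and dual distance bounds are added. For extended binary BCH codes of fixed designed distance $d$, we show that the corresponding worst-case factor tends to $d$.
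\end{abstract}

\begin{IEEEkeywords}
Service rate region, Hamming codes, non-systematic encoding, vertex cover, linearity testing, BCH codes.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{} storage system that encodes $k$ data objects across $n$ servers can answer a request for an object from several different groups of servers. This freedom lets it absorb uneven demand, although a request answered by a large group occupies many servers at once. The \emph{service rate region (SRR)} \cite{noori,aktas} records the outcome of this trade-off. It consists of the vectors of request rates that can be divided among the groups without overloading any server.

Two general outer bounds on the SRR are the hyperplane bound of Kazemi, Kurz and Soljanin \cite{geom} and the vertex cover bound of Kazemi et al.\ \cite{comb}. Further bounds come from counting the total capacity that a demand consumes \cite{polytope}. Matching allocations have been found mainly for particular generator matrices of simplex, MDS and Reed--Muller codes \cite{aktas,geom,mds,rm,yu}. The choice of matrix matters. For instance, Di Giusto et al.\ \cite{oval} constructed non-systematic matrices whose SRR is larger than that of a systematic matrix of the same code.

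Choudhary and Bhaintwal \cite{CB} studied the Hamming codes $\Ham(r,q)$. For systematic binary matrices, they bounded sums of service rates through vertex covers of partial recovery hypergraphs. For an arbitrary binary generator matrix, they showed that the columns of odd weight form a vertex cover, so that their number $O_w$ bounds the aggregate rate. They also proposed a greedy request splitting for this case, without a performance guarantee. Design-theoretic methods give the maximal rate of a single object that has a very small recovery set \cite{designs,CYB}. Most recently, Yadav et al.\ \cite{YCB} proved a dual distance bound for arbitrary generator matrices, with conditions for equality in the systematic case. To our knowledge, no earlier result locates the SRR of every generator matrix of a Hamming code within a constant factor.

This paper asks how close the approach of \cite{CB} can come to the SRR $\Lambda(G)$ when $G$ is arbitrary. Let $P(G)$ be the polytope defined by \emph{all} vertex cover bounds of \emph{all} partial recovery hypergraphs, and let $\rho(G)$ be the least number with $P(G)\subseteq\rho(G)\Lambda(G)$. We prove the following.
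\begin{enumerate}
\item Every generator matrix of $\Ham(r,q)$ has $\rho(G)\le 3(1-q^{1-r})$. This is achieved by a fixed splitting rule in which the share of a recovery vector depends only on its weight (Theorem~\ref{upper}).
\item There are explicit generator matrices with $\rho(G)\ge 3-15q^{1-r/2}$. As $r\to\infty$, a variant loses a factor $3-o(1)$ even after the total capacity bound and the bound of \cite{YCB} are imposed (Theorem~\ref{explicit}).
\item As $n\to\infty$, almost every generator matrix has $\rho(G)=3-o(1)$, and its SRR is the simplex $\sum_i\lambda_i\le q/(q-1)$ up to a factor $1+o(1)$ (Corollary~\ref{typical}).
\item For extended binary BCH codes of fixed designed distance $d$, the maximum of $\rho(G)$ tends to $d$ as the length grows (Theorem~\ref{bch}).
\end{enumerate}

The upper bound comes from viewing a data object as a function on $\F_q^r$, taken modulo linear functions. The vertex covers of size three then become instances of the linearity test of Blum, Luby and Rubinfeld \cite{blr}. The Fourier analysis of this test is due to Bellare et al.\ \cite{bchks} and was extended to $\F_q$ by Kiwi \cite{kiwi}. Sampling with squared Fourier coefficients as probabilities is familiar from H{\aa}stad \cite{hastad}. We use these tools to control the load of each server separately. In the language of matroid flows \cite{seymour}, $\rho(G)$ is a flow-cut gap with unit capacities. Gopalan et al.\ \cite{gvz} established a related connection between local testability and $\ell_1$-embeddings, and the averaging in our lower bounds is analogous to that of Khot and Naor \cite{kn} for quotients of the cube.

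Section~\ref{prelim} fixes the notation and describes the outer bounds. Section~\ref{mainsec} contains the splitting rule, the two lower bounds, and the extension to BCH codes. Section~\ref{concl} lists the questions that remain.

\section{Preliminaries}\label{prelim}

Let $C$ be an $[n,k]$ linear code over $\F_q$ with generator matrix $G$, dual code $C^\perp$ and dual distance $d^\perp$. Vectors are rows, $e_i$ is a standard basis vector of the appropriate length, and $[n]=\{1,\dots,n\}$. We put $\theta=1-1/q$ and $\lambda(\I)=\sum_{i\in\I}\lambda_i$.

For $r\ge2$, the code $\Ham(r,q)$ has a parity-check matrix $H$ whose columns $v_1,\dots,v_n$ represent the one-dimensional subspaces of $\F_q^r$. It has $n=(q^r-1)/(q-1)$, $k=n-r$, minimum distance $3$, and $d^\perp=q^{r-1}$.

We use two classical estimates.
\begin{itemize}
\item \emph{Weil's bound} \cite[Theorem 5.38]{LN}. If $\chi$ is a non-trivial additive character of $\F_Q$, and $p\in\F_Q[X]$ has degree $D\ge1$ coprime to $Q$, then $|\sum_{x\in\F_Q}\chi(p(x))|\le(D-1)\sqrt Q$.
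\item \emph{Hoeffding's inequality} \cite{hoeffding}. A binomial variable with $N$ trials exceeds its mean by more than $\varepsilon N$ with probability at most $e^{-2\varepsilon^2N}$. The same holds below the mean.
\end{itemize}

\subsection{Service Rate Region}

\begin{definition}\cite{aktas}
A set $R\subseteq[n]$ is a recovery set for object $i$ if the columns of $G$ indexed by $R$ span a space containing $e_i^\top$. An allocation of $\lambda\in\mathbb R^k_{\ge0}$ assigns a rate $\lambda_{iR}\ge0$ to each recovery set $R$ of each object $i$, with $\sum_R\lambda_{iR}=\lambda_i$. The load of server $j$ is $\sum_i\sum_{R\ni j}\lambda_{iR}$. The service rate region $\Lambda(G)$ is the set of all $\lambda$ having an allocation in which every load is at most $1$.
\end{definition}

We allow recovery sets that are not minimal. This does not change $\Lambda(G)$, since shrinking a recovery set cannot increase a load. A vector $g_i\in\F_q^n$ with $Gg_i^\top=e_i^\top$ is called a \emph{recovery vector} for object $i$.

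\begin{lemma}\label{coset}
\begin{enumerate}
\item Let $g_i$ be a recovery vector for object $i$. A set is a recovery set for $i$ if and only if it contains the support of a vector in $g_i+C^\perp$.
\item If $c=xG$, then $x_i=z\cdot c$ for every $z\in g_i+C^\perp$.
\item Let $G_0$ generate $C$, and let $g_1,\dots,g_k\in\F_q^n$ be such that $M=G_0(g_1^\top\cdots g_k^\top)$ is invertible. Then they are recovery vectors for the generator matrix $M^{-1}G_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The solutions of $Gz^\top=e_i^\top$ form the coset $g_i+C^\perp$, and each satisfies $z\cdot c=xGz^\top=x_i$. The last statement is the identity $M^{-1}M=I_k$.
\end{proof}

\subsection{Vertex cover bounds and counting bounds}

For $\I\subseteq[k]$, the partial recovery hypergraph $\Gamma_\I$ has vertex set $[n]$, and its edges are the recovery sets of the objects in $\I$. Let $\tau(\Gamma_\I)$ be the least size of a vertex cover, that is, of a set meeting every edge. Each request for an object in $\I$ uses a server of the cover. Hence $\Lambda(G)$ is contained in
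\[
P(G)=\{\lambda\in\mathbb R_{\ge0}^k\mid \lambda(\I)\le\tau(\Gamma_\I)\text{ for all }\I\subseteq[k]\}.
\]
For a codeword $c=xG$, put $\I(c)=\Supp(x)=\{i\mid g_i\cdot c\ne0\}$. The next lemma shows that $P(G)$ is also the region defined by the hyperplane bounds of \cite[Corollary 3]{geom}.

\begin{lemma}\label{cut}
A vector $\lambda\in\mathbb R^k_{\ge0}$ belongs to $P(G)$ if and only if
\begin{equation}\label{cutineq}
\lambda(\I(c))\le\wt(c)
\end{equation}
for every $c\in C$.
\end{lemma}
\begin{proof}
By Lemma~\ref{coset}, $\Supp(c)$ is a vertex cover of $\Gamma_{\I(c)}$. So \eqref{cutineq} holds on $P(G)$.

Conversely, assume \eqref{cutineq}. Let $T$ be a vertex cover of $\Gamma_\I$, and let $D$ be the subcode of words supported in $T$. For $i\in\I$, the set $[n]\setminus T$ is not a recovery set. Thus some $x$ with $x_i\ne0$ annihilates all columns outside $T$, and $c\mapsto g_i\cdot c$ is a non-zero linear form on $D$. For a uniformly random $c\in D$ we obtain
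\[
\theta\lambda(\I)\le\E\,\lambda(\I(c))\le\E\wt(c)\le\theta|T|.\qedhere
\]
\end{proof}

For $q=2$ and $x=(1,\dots,1)$, inequality \eqref{cutineq} is the bound $\sum_i\lambda_i\le O_w$ of \cite[Theorem 3]{CB}.

\begin{definition}
The \emph{cover gap} of $G$ is $\rho(G)=\min\{\rho\mid P(G)\subseteq\rho\Lambda(G)\}$. Equivalently, it is the least server capacity that suffices for every demand in $P(G)$.
\end{definition}

Let $\alpha_i$ be the size of a smallest recovery set for object $i$, and let $\beta_i=\max\{\alpha_i,d^\perp-\alpha_i\}$. Every $\lambda\in\Lambda(G)$ also satisfies the counting bounds
\begin{equation}\label{count}
\sum_{i=1}^k\alpha_i\lambda_i\le n,\qquad
\sum_{i\in\I}\beta_i\lambda_i\le n+\sum_{i\in\I}(\beta_i-\alpha_i)\quad\text{for all }\I\subseteq[k].
\end{equation}
The first is the total capacity bound, obtained by adding all the loads. The second is \cite[Theorem 1]{YCB}.

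\section{Service Rate Region of Hamming Codes with Arbitrary Generator Matrices}\label{mainsec}

\subsection{A request-splitting rule with load less than three}

Let $C=\Ham(r,q)$. Every $x\in\F_q^r$ has the form $\xi v_j$ with $\xi\in\F_q$. Define $\iota(\xi v_j)=\xi e_j\in\F_q^n$, so that $\iota(x)$ is the vector of weight at most one with syndrome $x$. Then
\[
c_{j,x}=e_j+\iota(x)-\iota(x+v_j)
\]
is a codeword for all $j\in[n]$ and $x\in\F_q^r$. It is zero if $x$ is a multiple of $v_j$, and it has weight three otherwise.

The following lemma is the autocorrelation identity of Fourier analysis, stated for a coset of $C^\perp$.

\begin{lemma}\label{key}
Let $g\in\F_q^n$. The numbers
\begin{equation}\label{rule}
\pi(z)=\left(1-\frac{\wt(z)}{q^{r-1}}\right)^2,\qquad z\in g+C^\perp,
\end{equation}
sum to $1$. Moreover, for every $j\in[n]$ and for $x$ uniform in $\F_q^r$,
\[
\sum_{z\in g+C^\perp,\ z_j\ne0}\pi(z)=\Pr[\,g\cdot c_{j,x}\ne0\,].
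\]
\end{lemma}
\begin{proof}
Put $f(x)=g\cdot\iota(x)$, and note that $f(\xi x)=\xi f(x)$ for $\xi\in\F_q$. The coset consists of the vectors $z_u=g-uH$, $u\in\F_q^r$, and the $j$-th coordinate of $z_u$ is $f(v_j)-u\cdot v_j$. Fix a non-trivial additive character $\psi$ of $\F_q$, and let
\[
a_u=q^{-r}\sum_{x\in\F_q^r}\psi(f(x)-u\cdot x).
\]
The non-zero multiples of $v_j$ contribute $q-1$ to the sum if the $j$-th coordinate of $z_u$ vanishes, and $-1$ otherwise. With $w=\wt(z_u)$, this gives
\begin{equation}\label{weight}
q^ra_u=1+(q-1)(n-w)-w=q^r-qw.
\end{equation}
Hence $a_u$ is real and $\pi(z_u)=a_u\overline{a_u}$. By orthogonality of characters, for every $y\in\F_q^r$,
\[
\sum_u\pi(z_u)\psi(u\cdot y)=q^{-r}\sum_x\psi(f(x+y)-f(x)).
\]
Taking $y=0$ shows that $\pi$ sums to $1$.

Now take $y=\xi v_j$ with $\xi\neq0$, and replace $x$ by $\xi x$ on the right. We get
\[
\sum_u\pi(z_u)\psi(\xi\,u\cdot v_j)=\E_x\,\psi\big(\xi(f(x+v_j)-f(x))\big).
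\]
As $\xi$ varies, this covers all non-trivial additive characters of $\F_q$. Therefore, if $u$ is drawn with probability $\pi(z_u)$, then $u\cdot v_j$ has the same distribution as $f(x+v_j)-f(x)$. The first variable differs from $f(v_j)$ exactly when $j\in\Supp(z_u)$. The second differs from $f(v_j)$ exactly when $g\cdot c_{j,x}\ne0$.
\end{proof}

\begin{theorem}\label{upper}
Let $G$ be any generator matrix of $\Ham(r,q)$. For each object $i$ and each of its recovery vectors $z$, send the fraction $\pi(z)$ of the requests for $i$ to $\Supp(z)$. If $\lambda\in\mathbb R^k_{\ge0}$ satisfies \eqref{cutineq} for the codewords of weight three, then every server has load at most $3(1-q^{1-r})$. In particular,
\[
\Lambda(G)\subseteq P(G)\subseteq 3(1-q^{1-r})\,\Lambda(G).
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{coset} and~\ref{key}, the rule defines an allocation, and the load of server $j$ is
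\[
\sum_{i=1}^k\lambda_i\Pr[\,g_i\cdot c_{j,x}\ne0\,]=\E_x\,\lambda(\I(c_{j,x})).
\]
The quantity $\lambda(\I(c_{j,x}))$ is zero for the $q$ multiples $x$ of $v_j$, and at most $3$ for every other $x$. The inclusions follow from Lemma~\ref{cut}.
\end{proof}

There are $(q-1)n(n-1)/6$ codewords of weight three up to scalar multiples. Thus polynomially many inequalities of the form $\lambda(\I)\le3$ determine the whole SRR within a factor of three.

\begin{example}
In the non-systematic scheme of \cite[Example 4]{CB}, the seven servers store
\[
a+c,\quad a+d,\quad b+c+d,\quad d,\quad a+b+c+d,\quad a+b,\quad c.
\]
The recovery vectors of object $a$ have supports $\{1,7\}$, $\{2,4\}$, $\{3,5\}$, the union of these three sets, and four sets of size four. Rule \eqref{rule} gives $1/4$ to each of the first four sets and nothing to the others. Server $6$ therefore receives no request for $a$. This agrees with Lemma~\ref{key}, since the three codewords of weight three through server $6$ all have $a=0$.
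\end{example}

\subsection{Explicit generator matrices that approach the factor three}

We now construct matrices for which Theorem~\ref{upper} is nearly tight. The overload can be confined to a small set of servers, where the counting bounds do not detect it.

\begin{theorem}\label{explicit}
Let $2\le s\le r$ and $n_s=(q^s-1)/(q-1)$. There are an explicit generator matrix $G$ of $\Ham(r,q)$ and a demand $\lambda\in P(G)$ with the following properties.
\begin{enumerate}
\item Every allocation of $\lambda$ gives some server a load of at least $3-15q^{1-s/2}$.
\item All but at most $n_s-s$ objects have a systematic server.
\item If $s\le r-3$, then $\lambda$ also satisfies the counting bounds \eqref{count}.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{The matrix.} Number the servers so that $v_{k+1},\dots,v_n$ is a basis of $\F_q^r$. Then $C$ has a generator matrix $G_0=(I_k\mid A)$. Identify the span of $v_{k+1},\dots,v_{k+s}$ with $\F_{q^s}$ as an $\F_q$-space, and let $\Tr$ be the trace from $\F_{q^s}$ to $\F_q$. Put
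\[
S=\{j\mid v_j\in\F_{q^s}\},\qquad S_0=S\cap[k],
\]
so that $|S|=n_s$ and $|S_0|=n_s-s$. For $i\in[k]$, define $h_i\in\F_q^n$ by
\[
(h_i)_j=\begin{cases}\Tr(v_iv_j^{2q-1}),& i\in S_0\text{ and }j\in S,\\ 0,&\text{otherwise.}\end{cases}
\]
Let $g_i=h_i+\delta_ie_i$ with $\delta_i\in\{0,1\}$. The matrix $M$ of Lemma~\ref{coset} is a fixed matrix plus $\mathrm{diag}(\delta_1,\dots,\delta_k)$. Its $i$-th leading principal minor is an affine function of $\delta_i$, whose slope is the preceding minor (or $1$ if $i=1$). Choose each $\delta_i$ in turn as the least value that makes this minor non-zero. Then $G=M^{-1}G_0$ has recovery vectors $g_1,\dots,g_k$. For $i\notin S_0$, invertibility forces $g_i=e_i$, which proves the second statement.

\emph{The demand.} Let $\lambda_i=3/(q^{s-1}+3)$ for $i\in S_0$, and $\lambda_i=0$ otherwise. Consider a codeword $c$ of weight $w\ge3$. For $i\in S_0$,
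\[
h_i\cdot c=\Tr(v_i\sigma),\qquad\text{where }\sigma=\sum_{j\in S}c_jv_j^{2q-1}.
\]
A linear form on $\F_{q^s}$ is non-zero on at most $q^{s-1}$ one-dimensional subspaces. Also, $g_i\cdot c\ne0$ requires $h_i\cdot c\ne0$ or $c_i\ne0$. Therefore
\[
\lambda(\I(c))\le\frac{3(q^{s-1}+w)}{q^{s-1}+3}\le w,
\]
and $\lambda\in P(G)$ by Lemma~\ref{cut}.

\emph{The load.} Let $i\in S_0$ and $y\in C^\perp$. There is a $b\in\F_{q^s}$ with $y_j=\Tr(bv_j)$ for all $j\in S$. So the coordinates of $h_i+y$ on $S$ are the values $f(v_j)$ of
\[
f(x)=\Tr(v_ix^{2q-1}+bx).
\]
Since $\xi^{2q-1}=\xi$ on $\F_q$, we have $f(\xi x)=\xi f(x)$. If $w'$ of these coordinates are non-zero, the computation in \eqref{weight} gives $\sum_{x\in\F_{q^s}}\psi(f(x))=q^s-qw'$. Weil's bound now yields
\[
w'\ge q^{s-1}-(2q-2)q^{s/2-1}\ge q^{s-1}-2q^{s/2}+1.
\]
The vectors $g_i$ and $h_i$ differ in at most one place. Hence every recovery set for $i$ contains at least $q^{s-1}-2q^{s/2}$ servers of $S$. We may assume that this number is positive, as otherwise the first statement is trivial. In any allocation, the average load on $S$ is then at least
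\[
3\left(1-\frac{s}{n_s}\right)\frac{1-2q^{1-s/2}}{1+3q^{1-s}}
\ \ge\ 3\left(1-(s+3)q^{1-s}-2q^{1-s/2}\right)\ \ge\ 3-15q^{1-s/2}.
\]
Here we used $n_s\ge q^{s-1}$ and $s+3\le3q^{s/2}$.

\emph{The counting bounds.} Suppose $s\le r-3$. For $i\in S_0$ we have $\Supp(g_i)\subseteq S$, so $\alpha_i\le n_s<2q^{s-1}\le d^\perp/4$. The total demand is less than $6$ and $n\ge8n_s$, which gives the first bound in \eqref{count}. For $i\in S_0$ we also have $\beta_i\ge3\alpha_i$ and $\lambda_i\le3/5$, so $\beta_i\lambda_i\le\beta_i-\alpha_i$. This last inequality is trivial for $i\notin S_0$. Summing it over $\I$ gives the second bound.
\end{proof}

Taking $s=r$ gives $\rho(G)\ge3-15q^{1-r/2}$. Taking $s=r-3$ and letting $r\to\infty$ shows that, over any field, the vertex cover bounds and \eqref{count} together cannot guarantee a constant below three.

\subsection{Typical generator matrices}

The same loss occurs for most generator matrices. We prove this in a form that applies to any code of high rate and small distance.

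\begin{theorem}\label{random}
Let $C$ be an $[n,k]$ code over $\F_q$ with minimum distance at least $d\ge2$, and put
\[
\varepsilon=\sqrt{\frac{(n-k)\ln q+2d\ln(qn)}{k}}.
\]
For all but a fraction at most $1/n$ of the generator matrices $G$ of $C$, every recovery set has at least $(\theta-\varepsilon)n$ elements, and $\rho(G)\ge d(1-4\varepsilon)$.
\end{theorem}
\begin{proof}
Choose $g_1,\dots,g_k$ independently and uniformly in $\F_q^n$. The matrix $M$ of Lemma~\ref{coset} is uniform, so it is invertible with probability $\prod_{l=1}^k(1-q^{-l})>1/4$. Conditioned on this event, $G=M^{-1}G_0$ is a uniformly random generator matrix.

Before conditioning, consider the following two requirements:
\begin{itemize}
\item $\wt(g_i+y)\ge(\theta-\varepsilon)n$ for all $i\in[k]$ and $y\in C^\perp$;
\item $|\{i\mid g_i\cdot c\ne0\}|\le(\theta+\varepsilon)k$ for all $c\in C$ with $0<\wt(c)\le2d$.
\end{itemize}
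The quantities on the left are binomial with success probability $\theta$, and with $n$ and $k$ trials respectively. There are at most $(qn)^{2d}$ vectors of weight at most $2d$. By Hoeffding's inequality, a requirement fails with probability at most
\[
\big(kq^{n-k}+(qn)^{2d}\big)e^{-2\varepsilon^2k}\le2(qn)^{-2d}\le\frac1{4n}.
\]
After conditioning, this probability is at most $1/n$.

Assume that both requirements hold. The first gives the claim on recovery sets. Let $\lambda_i=d/((\theta+\varepsilon)k)$ for every $i$. The total demand is at most $2d$, so \eqref{cutineq} holds when $\wt(c)>2d$. For the other non-zero codewords, the second requirement gives $\lambda(\I(c))\le d\le\wt(c)$. Thus $\lambda\in P(G)$. In any allocation of $\lambda$, the average load is at least $d(\theta-\varepsilon)/(\theta+\varepsilon)\ge d(1-4\varepsilon)$.
\end{proof}

Let $\Delta=\{\lambda\in\mathbb R^k_{\ge0}\mid\sum_i\lambda_i\le q/(q-1)\}$.

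\begin{corollary}\label{typical}
All but a fraction at most $1/n$ of the generator matrices of $\Ham(r,q)$ satisfy
\[
3-78\sqrt{\frac{\ln n}{n}}\le\rho(G)\le3-3q^{1-r}.
\]
For these matrices, $\Delta\subseteq\Lambda(G)\subseteq(1+o(1))\Delta$ as $n\to\infty$, uniformly in $q$ and $r$.
\end{corollary}
\begin{proof}
We have $k\ge n/3$ and $q^r\le qn\le n^2$. So Theorem~\ref{random} applies with $d=3$ and $\varepsilon^2\le42(\ln n)/n$. Together with Theorem~\ref{upper}, it gives the bounds on $\rho(G)$.

If each demand is split equally among its recovery vectors, every server has load $\theta\sum_i\lambda_i$. Hence $\Delta\subseteq\Lambda(G)$. In the other direction, the total capacity bound gives $(\theta-\varepsilon)\sum_i\lambda_i\le1$ on $\Lambda(G)$.
\end{proof}

\begin{remark}
The odd-weight bound alone is not within a constant factor of the aggregate rate. For a random binary $G$, the number $O_w$ is the weight of a random non-zero codeword. The coordinates of a random codeword are pairwise independent for $r\ge3$, so $O_w=(1/2+o(1))n$ for almost all $G$ by Chebyshev's inequality. The maximal aggregate rate of almost all $G$ is $2+o(1)$ by Corollary~\ref{typical}.
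\end{remark}

\subsection{Extended Hamming and BCH codes}

Theorem~\ref{random} indicates that the constant three comes from the minimum distance. We show that the same relation holds in a family that contains every even distance from four on.

Fix $t\ge1$, let $n=2^m$, and index the servers by $\F_n$. Put $h(x)=(x,x^3,\dots,x^{2t-1})\in\F_n^t$. The extended binary BCH code of designed distance $d=2t+2$ is
\[
B(t,m)=\Big\{c\in\F_2^n\ \Big|\ \sum_xc_x=0,\ \sum_xc_xh(x)=0\Big\}.
\]
It has redundancy at most $tm+1$ and minimum distance at least $d$ \cite[Chapter 9]{MS}. The case $t=1$ is the extended Hamming code. Kaufman and Litsyn \cite{KL} proved that duals of BCH codes are locally testable. We need an asymptotically exact estimate at every server, which we prove directly.

\begin{theorem}\label{bch}
Fix $t\ge1$ and let $d=2t+2$. As $m\to\infty$, the maximum over all generator matrices of $B(t,m)$ satisfies
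\[
d-O\Big(\sqrt{(\ln n)/n}\Big)\le\max_G\rho(G)\le d+O\big(n^{-1/(8t+4)}\big),
\]
where the implied constants depend only on $t$.
\end{theorem}
\begin{proof}
The lower bound follows from Theorem~\ref{random}. For the upper bound, let $m$ be large, and fix $G$ and $\lambda\in P(G)$. Put $\ell=2t+1$ and $\eta=n^{-1/(2\ell)}$.

For $u\in\F_n^t$, let $\chi_u(x)=(-1)^{\Tr(u\cdot h(x))}$, where $\Tr$ is the trace to $\F_2$. For each sign $\sigma$, the dual code contains the word $y_{u,\sigma}$ defined by $(-1)^{y_{u,\sigma}(x)}=\sigma\chi_u(x)$. Let $b_u=\E_x\chi_u(x)$. Then $b_0=1$, and $|b_u|\le(2t-2)n^{-1/2}$ for $u\ne0$ by Weil's bound. Consequently,
\begin{equation}\label{bmom}
\sum_ub_u^{2t}=O(1),\qquad\sum_{u\ne0}|b_u|^\ell=O(n^{-1/2}).
\end{equation}

\emph{Step 1: A random codeword for each server.} Let $x_1,\dots,x_\ell$ be independent and uniform in $\F_n$. For a server $v$, let $E_v$ be the event $h(x_1)+\dots+h(x_\ell)=h(v)$. By orthogonality,
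\begin{equation}\label{indicator}
n^t\,\mathbf 1_{E_v}=\sum_u\chi_u(v)\chi_u(x_1)\cdots\chi_u(x_\ell).
\end{equation}
Together with \eqref{bmom}, this gives $Z_v:=n^t\Pr[E_v]=1+O(n^{-1/2})$ and, for all $l$ and $x$,
\begin{equation}\label{marginal}
\Pr[x_l=x\mid E_v]=\frac1{nZ_v}\sum_u\chi_u(v)\chi_u(x)b_u^{2t}=O(1/n).
\end{equation}
On $E_v$, the vector $c=e_v+e_{x_1}+\dots+e_{x_\ell}$ is a codeword of weight at most $d$. Let $p_v(g)=\Pr[g\cdot c=1\mid E_v]$, which depends only on the coset $g+C^\perp$. Averaging \eqref{cutineq} gives
\begin{equation}\label{budget}
\sum_i\lambda_ip_v(g_i)\le d\qquad\text{for every }v.
\end{equation}
For a given $g$, write $F(x)=(-1)^{g(x)}$ and $a_u=\E_xF(x)\chi_u(x)$. Multiplying \eqref{indicator} by $(-1)^{g\cdot c}$ and taking expectations yields
\begin{equation}\label{testid}
Z_v(1-2p_v(g))=F(v)\sum_u\chi_u(v)a_u^\ell.
\end{equation}

\emph{Step 2: A substitute for Parseval's identity.} We claim that there is a constant $K=K(t)$ such that, for every $g$,
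\begin{equation}\label{mass}
\sum_u|a_u|^\ell\le1+K\eta.
\end{equation}
Expanding the powers gives
\[
\sum_ua_u^{2t}=n^t\,\E\big[\mathbf 1_{\{h(x_1)+\dots+h(x_{2t})=0\}}F(x_1)\cdots F(x_{2t})\big]\le\sum_ub_u^{2t}=O(1).
\]
Let $L=\{u\mid|a_u|>\eta\}$. It follows that $|L|=O(\eta^{-2t})$, and that the terms outside $L$ contribute $O(\eta)$ to \eqref{mass}. Put $A=\sum_{u\in L}a_u^2=\E_x[F(x)\sum_{u\in L}a_u\chi_u(x)]$. Two applications of the Cauchy--Schwarz inequality give
\[
A^2\le\sum_{u,u'\in L}a_ua_{u'}b_{u+u'}\le A+O(n^{-1/2})\Big(\sum_{u\in L}|a_u|\Big)^2\le A\big(1+O(n^{-1/2}|L|)\big).
\]
Since $n^{-1/2}=\eta^{2t+1}$, we get $\sum_{u\in L}|a_u|^\ell\le A\le1+O(\eta)$. This proves \eqref{mass}.

\emph{Step 3: The allocation.} Call an object \emph{short} if it has a recovery vector of weight at most $\sqrt\eta\,n$, and \emph{long} otherwise. We write $\phi_{iv}$ for the fraction of the requests for $i$ that use server $v$.

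For a short object, take $g_i$ of weight at most $\sqrt\eta\,n$ and send all requests to $\Supp(g_i)$. If $g_i(v)=1$, then $g_i\cdot c=1$ unless some $x_l$ lies in $\Supp(g_i)$. In that case \eqref{marginal} gives $p_v(g_i)\ge1-O(\sqrt\eta)$. Hence, for every $v$,
\begin{equation}\label{short}
\phi_{iv}\le(1+O(\sqrt\eta))\,p_v(g_i).
\end{equation}

For a long object, compute the numbers $a_u$ from $g=g_i$. For each $u$ with $a_u\ne0$, send the fraction $|a_u|^\ell/(1+K\eta)$ to $\Supp(g_i+y_{u,\sigma})$, where $\sigma$ is the sign of $a_u$. These fractions sum to at most $1$ by \eqref{mass}. Divide the remainder equally between $\Supp(g_i)$ and its complement. The complement is a recovery set because the all-one word lies in the dual code. As $\ell$ is odd, \eqref{testid} gives
\[
1-2\phi_{iv}=\frac{F(v)\sum_u\chi_u(v)a_u^\ell}{1+K\eta}=\frac{Z_v(1-2p_v(g_i))}{1+K\eta},
\]
and therefore
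\begin{equation}\label{long}
\phi_{iv}=p_v(g_i)+O(\eta).
\end{equation}

\emph{Step 4: The total demand of the long objects.} Since $\sigma a_u=1-2\wt(g_i+y_{u,\sigma})/n$ for both signs, a long object has $|a_u|\le1-2\sqrt\eta$ for all $u$. Averaging \eqref{testid} over $v$ and using \eqref{mass}, we find
\[
1-2\,\E_vp_v(g_i)=\sum_ua_u^{\ell+1}+O(n^{-1/2})\le1-2\sqrt\eta+O(\eta).
\]
Thus $\E_vp_v(g_i)\ge\sqrt\eta/2$ for large $m$. Averaging \eqref{budget} over $v$ shows that the long objects have total demand at most $2d/\sqrt\eta$.

Finally, by \eqref{budget}, \eqref{short} and \eqref{long}, every server has load
\[
\sum_i\lambda_i\phi_{iv}\le(1+O(\sqrt\eta))\,d+O(\eta)\cdot\frac{2d}{\sqrt\eta}=d+O(\sqrt\eta).\qedhere
\]
\end{proof}

\begin{remark}
Distance three and nearly optimal redundancy do not by themselves bound the cover gap. Given $N$, Theorem~\ref{bch} provides a fixed matrix $G_1$ with $\rho(G_1)>N$. Its direct sum with a generator matrix of $\Ham(r,2)$ generates a code of distance three and redundancy $\log_2n+O_N(1)$. Demands supported on the objects of $G_1$ show that its cover gap also exceeds $N$.
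\end{remark}

\section{Conclusion}\label{concl}

We showed that the vertex cover bounds determine the service rate region of every generator matrix of a Hamming code within a factor of three. No smaller constant works for all lengths, even when the counting bounds \eqref{count} are added. The guarantee is achieved by a splitting rule that needs no knowledge of the demand. For long extended binary BCH codes of fixed designed distance $d$, the worst-case factor is $d+o(1)$.

Two questions remain. For fixed $q$, our bounds place $3-\max_G\rho(G)$ between constant multiples of $n^{-1}$ and $n^{-1/2}$, and its true order is open. Also, the proof of Theorem~\ref{bch} uses the all-one word of the dual code. We do not know whether unextended BCH codes of odd designed distance $d\ge5$ have worst-case cover gap $d+o(1)$.

\end{document}
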